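# The Number of Least Favorable Attacks in Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scalar standard Gaussian signal is observed without noise unless an adversary attacks, in which case Gaussian noise with a variance chosen from $[\sigma_{\min}^2,\sigma_{\max}^2]$ is added. Javidi, Kaspi, and Tyagi showed that, under the mean squared error criterion, the least favorable prior on this variance has finitely many atoms. We count them. For every fixed attack probability in $(0,1)$ and every fixed $\sigma_{\min}$, the number of atoms is $\log_2\log\sigma_{\max}+O(1)$ as $\sigma_{\max}\to\infty$. In terms of two constants of the problem with unbounded variance, we also locate the values of $\sigma_{\max}$ at which the count changes, up to a factor $1+o(1)$. That problem has infinitely many atoms, each asymptotically a constant times the square of its predecessor. Finally, the minimax estimator is exactly the same throughout long ranges of large $\sigma_{\max}$, on which the largest permitted variance is never used.**

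## I. Introduction

An estimator that may be under attack must balance its mean squared error (MSE) in normal operation against its MSE under the worst attack. Javidi, Kaspi, and Tyagi [10] studied this tradeoff for a standard Gaussian signal. With probability $p_a$, an adversary adds zero-mean Gaussian noise with a variance of its choice in $[\sigma_{\min}^2,\sigma_{\max}^2]$. They proved that the minimax estimator is Bayes for a unique least favorable prior, and that this prior has finite support [10, Theorem 6]. Their proof follows the analyticity argument of Smith [12] and gives no bound on the number $K$ of atoms. This number measures how complicated the minimax estimator is.

We show that $K$ grows at a doubly logarithmic rate. For fixed $p_a\in(0,1)$ and $\sigma_{\min}\ge0$, as $\sigma_{\max}\to\infty$,

$$K=\left\lfloor \log_2\log_A\!\left((1+o(1))\,\frac{\bar\lambda\,\sigma_{\max}^2}{m_*^2}\right)\right\rfloor. \tag{1}$$

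Here $m_*\approx0.401$ is an explicit universal constant. The constants $A>1$ and $\bar\lambda>0$ depend only on $p_a$ and $\sigma_{\min}$, and they come from the problem with $\sigma_{\max}=\infty$. For that problem we find the asymptotic locations of the atoms and the logarithmic asymptotics of their masses.

Finding the least favorable prior amounts to minimizing Fisher information over a class of mixtures. For such problems, Bickel and Collins [4] proved under regularity conditions that the optimal mixing law is carried by countably many isolated points, together with possible mass at infinity. Quantitative results are available for Gaussian *location* mixtures. The least favorable prior for a normal mean in $[-R,R]$ has $\Omega(R\sqrt{\log R})$ atoms [3]. For the Gaussian channel with amplitude constraint $R$, the capacity-achieving input was shown to have $O(R^2)$ atoms in [5], and the order is now known to be $R^{4/3}$ (see [6], [11], and the references therein). We know of no earlier growth rate for the variance problem.

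Bounding a support by counting sign changes is the method of [5], and zero counts expressed through the number of atoms appear in [2], [11]. Our argument needs a local count, which compares zeros on two different scales. Roughly, the first $j$ components of the mixture account for all sign changes up to an observation size comparable to the next variance. These sign changes then limit the number of atoms up to the square of that variance.

Section II develops the local count. Section III applies it to the attack problem and ends with the main result, Theorem 10. Section IV discusses what this says about the estimator.

## II. Zero counting theorems

We first bound the number of zeros of a Laplace transform using the zeros of the original function in a bounded interval only. We then specialize to the risk of a Bayes estimator. Zeros of transforms and of risk functions are counted with multiplicity.

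### A. General result

We use the Harish-Chandra–Itzykson–Zuber formula [7], [9]. For real $\beta_0,\dots,\beta_r$ and $z_0,\dots,z_r$,

$$\det\big[\exp(-\beta_iz_k)\big]_{i,k=0}^r=c_r\,\Delta(\beta)\Delta(z)\int\exp\Big(-\sum_{i,k}\beta_iz_k|U_{ik}|^2\Big)dU. \tag{2}$$

Here $\Delta$ is the Vandermonde determinant, $dU$ is the Haar probability measure on the unitary group of order $r+1$, and $c_r\ne0$ depends only on $r$.

**Theorem 1.** *Let $\psi$ be continuous on $(0,\infty)$, with $|\psi(t)|\le M(1+t)/\sqrt t$ and with $\psi\ge\delta$ on $(0,\delta)$, where $0<\delta\le1$. Let $T\ge2$, $V>0$, and $n\ge1$. Suppose that $\psi$ has at most $n-1$ distinct zeros in $(0,T)$ and that its Laplace transform has at least $n$ zeros in $[1/V,\infty)$. Then*

$$V\ge\frac{cT}{n\log(nT)},$$

*where $c>0$ depends only on $\delta$ and $M$.*

*Proof:* We may assume that $V\le T$. Let $z_1,\dots,z_r$, with $r\le n-1$, be the points of $(0,T)$ where $\psi$ changes sign. Put $P(t)=\prod_{k=1}^r(z_k-t)$, so that $\psi P\ge0$ on $(0,T)$.

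Choose zeros $\beta_0,\dots,\beta_r\ge1/V$ of the transform, repeating each no more often than its multiplicity. Let $W(t)$ be the integral in (2) with $z_0=t$. Since $\sum_i\beta_i|U_{i0}|^2\ge1/V$, the function $W(t)\exp(t/V)$ is positive and nonincreasing.

For distinct $\beta_i$, (2) shows that $PW$ is a linear combination of the functions $\exp(-\beta_it)$. Hence $\prod_i(\partial_t+\beta_i)(PW)=0$, and by continuity this equation also holds when some $\beta_i$ coincide. Thus $PW$ is a combination of functions $t^l\exp(-\beta_it)$ with $l$ less than the multiplicity of $\beta_i$. It follows that $\int_0^\infty\psi PW\,dt=0$.

The points of $(0,\delta)$ at distance at least $\eta=\delta/(4n)$ from every $z_k$ form a set of measure at least $\delta/2$. On this set, $P\ge\eta^n$ and $W\ge W(1)$. For $t\ge T$, we have $|\psi P|\le2Mt^n$ and $t-1\ge(T+t)/4$. Therefore

$$\frac{\delta^2\eta^n}{2}\le\frac1{W(1)}\int_T^\infty|\psi P|W\,dt\le2M\exp\Big(-\frac T{4V}\Big)\,n!\,(4V)^{n+1}.$$

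Taking logarithms and using $V\le T$ gives $T/V\le Cn\log(nT)$. ■

### B. Gaussian scale mixtures

Let $\phi_v$ be the $\mathcal N(0,v)$ density. Let $S\ge1$ be a random variable and, given $S$, let $Y\sim\mathcal N(0,S)$. Write $f$ for the density of $Y$, and set

$$h(y)=\mathbb E[1/S\mid Y=y],\qquad e(y)=-f'(y)/f(y)=yh(y).$$

Then $0<h\le1$ and $h'(y)=-y\operatorname{Var}(1/S\mid Y=y)$, so $h$ is nonincreasing in $|y|$. Define

$$D(v)=\int\Big(e-\frac yv\Big)^2\phi_v\,dy-\frac1v=\int\Big(e^2-\frac{2ye}v\Big)\phi_v\,dy=\int(e^2-2e')\phi_v\,dy. \tag{3}$$

This function is analytic in $\operatorname{Re}v>0$. For $v>0$ it satisfies $D(v)\le\int e^2\phi_v\le v$.

**Theorem 2.** *Suppose that $S$ takes finitely or countably many values $1=v_0<v_1<\cdots$, with probabilities $w_k>0$. Let $0<\lambda_0\le\lambda\le1/\lambda_0$. Suppose that $j\ge1$ satisfies $v_j\ge j+1$ and*

$$\sum_{i<j}\frac{v_i}{v_j-v_i}\le\frac{\lambda v_j}8. \tag{4}$$

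*Then $\lambda-D$ has at most $2j+1$ zeros in $\big(0,\;c_0v_j^2/(j\log v_j)\big]$, where $c_0>0$ depends only on $\lambda_0$.*

*Proof:* Let $q=\lambda-e^2+2e'$, so that $\lambda-D(v)=\int q\phi_v$. Since $f^2q=\lambda f^2+f'^2-2ff''$,

$$(f^2q)'=2f\,(\lambda f'-f'''). \tag{5}$$

This is Appell's classical third-order equation for the square of a solution of a second-order equation, the solution here being $\sqrt f$. Its use for us is that the last factor is linear in $f$. For $y>0$ and $t=y^2/2$, that factor is a negative multiple of $yH(t)$, where

$$H(t)=\sum_kw_kv_k^{-7/2}(t_k-t)\exp(-t/v_k),\qquad t_k=\frac{\lambda v_k^2+3v_k}2.$$

The series may be differentiated term by term. For $\beta\ne\alpha$,

$$(\partial_t+\beta)\big[(\tau-t)\exp(-\alpha t)\big]=(\beta-\alpha)\Big(\tau-\frac1{\beta-\alpha}-t\Big)\exp(-\alpha t).$$

The operator $\prod_{i<j}(\partial_t+1/v_i)^2$ annihilates the terms with $k<j$. It therefore maps $H$ to $\sum_{k\ge j}d_k(\tau_k-t)\exp(-t/v_k)$, where $d_k>0$ and, by (4),

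$$\tau_k=t_k-2v_k\sum_{i<j}\frac{v_i}{v_k-v_i}\ge\frac{\lambda v_j^2}4=:T.$$

The image of $H$ is thus positive on $(0,T)$. By Rolle's theorem, $H$ has at most $2j$ distinct zeros there. By (5) and Rolle's theorem again, $\psi(t)=q(\sqrt{2t})/\sqrt t$ has at most $2j+1$.

We check the remaining hypotheses of Theorem 1. The term $i=0$ of (4) gives $T\ge2$. Also,

$$q=\lambda+2h-y^2\big(h^2+2\operatorname{Var}(1/S\mid Y=y)\big),$$

and the variance is at most $h(1-h)$. Hence $\lambda-2t\le q\le\lambda+2$, so we can take $\delta=\lambda_0/4$ and $M=2+1/\lambda_0$.

Finally, $\sqrt v\,(\lambda-D(v))$ is a constant multiple of the Laplace transform of $\psi$ at $1/v$. The result follows from Theorem 1 with $n=2j+2$, since $\log(nT)\le C\log v_j$. ■

## III. The least favorable prior under attack uncertainty

We begin with estimates that are uniform in $\sigma_{\max}$. Next, we show that the atoms must separate, and we identify the law relating consecutive atoms. The count then follows by comparison with the problem of unbounded variance.

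Throughout, $p=p_a\in(0,1)$ and $\sigma_{\min}\ge0$ are fixed. Positive constants $c,C$ depend only on these two parameters.

### A. Formulation and uniform estimates

Let $X\sim\mathcal N(0,1)$ and $Y=X+N$, where $N\sim\mathcal N(0,v-1)$ is independent of $X$. Normal operation corresponds to $v=1$. An attack chooses $v\in[a,b]$, where

$$a=1+\sigma_{\min}^2,\qquad b=1+\sigma_{\max}^2.$$

We allow $b=\infty$, in which case $[a,b]$ means $[a,\infty)$. Writing $R(d,v)$ for the MSE of an estimator $d$, the problem is to minimize $(1-p)R(d,1)+p\sup_{v\in[a,b]}R(d,v)$. For a prior $\pi$ on $[a,b]$, put

$$L(d,\pi)=(1-p)R(d,1)+p\int R(d,v)\,\pi(dv).$$

Let $S$ have the law $(1-p)\delta_1+p\pi$, and use the notation of Section II-B. Since $\mathbb E[X\mid Y,S]=Y/S$, the Bayes estimator is $e$. Moreover, $R(e,v)=1+D(v)$, $L(e,\pi)=1-\int e^2f$, and

$$L(d,\pi)-L(e,\pi)=\int(d-e)^2f. \tag{6}$$

If $S\le u$, then $h\ge1/u$, and (3) gives

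$$D(v)\ge v/u^2-2/u\qquad(v\ge u). \tag{7}$$

We also write $m(z)=\int_{-z}^zx^2\phi_1(x)\,dx$.

For finite $b$, the existence and uniqueness below are due to [10]. We include the argument because we need its limit as $b\to\infty$.

**Lemma 3.** *For each $b\in[a,\infty]$ there is a unique least favorable prior $\pi$, and its Bayes estimator is the minimax estimator, unique up to null sets. The prior is characterized by the existence of a number $\lambda$ such that*

$$g:=\lambda-D\ge0\ \text{ on }[a,b],\qquad g=0\ \text{ on }\operatorname{supp}\pi. \tag{8}$$

*There are constants $b_0>a$, $\lambda_0>0$, and $B\ge2$ such that, for $b_0\le b\le\infty$,*

$$\lambda_0\le\lambda\le1/\lambda_0,\qquad|e(y)|\le B\max\{1,|y|/\sqrt b\}. \tag{9}$$

*Mark the quantities for $b=\infty$ with a bar. As $b\to\infty$, we have $\pi\to\bar\pi$ weakly, $\lambda\to\bar\lambda$, and $g\to\bar g$ locally uniformly in $\operatorname{Re}v>0$.*

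*Proof:* Condition (8) makes $(e,\pi)$ a saddle point. By (6), every minimax estimator then equals $e$, and every least favorable prior has Bayes estimator $e$. Now $e=-f'/f$ determines $f$. The Fourier transform of $f$ determines the Laplace transform of $S$, and hence $\pi$. So existence of a prior satisfying (8) implies all the uniqueness claims.

For finite $b$, the Bayes risk is weakly continuous and has a maximizer $\pi$. Fix $v\in[a,b]$, and let $e_\epsilon$ be the Bayes estimator for $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\delta_v$. Then

$$L(e_\epsilon,\pi_\epsilon)\le L(e,\pi)\le L(e_\epsilon,\pi),$$

so $R(e_\epsilon,v)\le\int R(e_\epsilon,\cdot)\,d\pi$. Since $|e_\epsilon(y)|\le|y|$, we may let $\epsilon\to0$. This gives (8) with $\lambda=\int D\,d\pi$.

The Bayes risk is at most $1$, so $-1\le\lambda\le1/p$. The component $S=1$ gives $h(y)\ge(1-p)\exp(-y^2/2)$. Restricting the first integral in (3) to $|y|\le1$ yields $D(v)\ge c/\sqrt v-1/v$ for large $v$. Taking $v=b_0$ large proves the lower bound on $\lambda$.

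For $\sqrt a\le y\le\sqrt b$, apply (3) with $v=y^2$ and restrict the integral to $[-y,y]$. The monotonicity of $h$ gives

$$m(1)\,\big(e(y)-1/y\big)_+^2\le\lambda+1.$$

This proves the bound on $e$ in that range. For smaller $y$ use $|e(y)|\le|y|$, and for larger $y$ use the monotonicity of $h$.

The priors are tight as $b\to\infty$. Indeed, integrate $\lambda=D(v)\le\int e^2\phi_v$ against $p\pi$ over $v>V$, and split the inner integral at $|y|=r$. Jensen's inequality gives

$$p\lambda\,\pi((V,\infty))\le\frac{r^3}{\sqrt V}+\mathbb E\big[Y^2S^{-2}\mathbf 1_{\{|Y|>r\}}\big]\le\frac{r^3}{\sqrt V}+\frac3{r^2}.$$

The choice $r=V^{1/10}$ proves tightness. Along a subsequence, $\pi$ and $\lambda$ converge. Then $e$ converges pointwise, and $g$ converges locally uniformly by dominated convergence. The limit satisfies (8) and (9) with $b=\infty$. Uniqueness gives convergence of the whole family. ■

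Let $K$ be the number of points in the support of $\pi$.

**Lemma 4.** *If $b<b_0$, then $K\le C$. If $b_0\le b\le\infty$, the support is a finite or infinite sequence $1<v_1<v_2<\cdots$ with $\sum_j1/v_j\le C$. In the latter case, $g$ has at least $2n$ zeros in $(1,v_n]$ whenever $v_n<b$.*

*Proof:* On $\operatorname{Re}v>1/2$ we have $\operatorname{Re}(1/v)\ge1/(2|v|^2)$. Thus (3) and $|e(y)|\le|y|$ give $|g(v)|\le C|v|^3$ there. Divide $g(v)/v^3$ by Blaschke factors of this half-plane and apply the maximum principle. For each finite $F\subset\operatorname{supp}\pi$ and each $x\ge1$, we get

$$|g(x)|\le Cx^3\prod_{u\in F}\frac{|x-u|}{x+u-1}.$$

If $b<b_0$, then (7) provides a constant $x>b_0$ with $g(x)\le-1$. Each factor is at most $1-1/x$, so $|F|\le C$.

If $b\ge b_0$, then $D(1)=\int y^2(h^2-2h)\phi_1<0$, so $g(1)\ge\lambda_0$. Taking $x=1$ gives $\prod_{u\in F}(1-1/u)\ge c$, and hence $\sum_{u\in F}1/u\le C$.

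By (8), every atom in $(a,b)$ is at least a double zero of $g$. If $a$ is an atom and a simple zero, then $g$ is negative just to its left. Since $g(1)>0$, there is then another zero in $(1,a)$. ■

From now on, $b_0\le b\le\infty$ unless stated otherwise. We put $v_0=1$ and $w_j=\mathbb P(S=v_j)$. By Lemma 4, $K$ is finite for finite $b$. Whenever $K$ is finite, (7) and (8) give

$$b\le\lambda v_K^2+2v_K. \tag{10}$$

In particular, $K=\infty$ for $b=\infty$.

### B. The atoms separate

Summability of $1/v_j$ does not by itself prevent atoms from clustering. It does, however, supply one index at which Theorem 2 applies, and from there the theorem can be iterated.

**Lemma 5.** *There is a constant $J$ such that, if $j\ge J$ and $v_j<b$, then $g$ has at most $2j+1$ zeros in $(0,v_j^{3/2}]$. In particular, if $j\ge J$ and $v_{j+1}<b$, then $v_{j+1}>v_j^{3/2}$.*

*Proof:* Put $\omega_j=(j+2)\log(j+2)$ and $\rho_j=v_j/\omega_j$. Fix a large constant $\rho_*\ge16/\lambda_0$. Call $j\ge1$ a *record* if $\rho_j\ge\rho_*$ and $\rho_j\ge\rho_i$ for all $i<j$.

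At a record, $v_i/v_j\le(i+2)/(j+2)$ for $i<j$. Hence

$$\sum_{i<j}\frac{v_i}{v_j-v_i}\le(j+2)(1+\log j)\le2\omega_j\le\frac{\lambda v_j}8,$$

and Theorem 2 applies. We also have $j\log v_j\le3\omega_j\log\rho_j$ and $\omega_{j+1}\le2\omega_j$. If $\rho_*$ is large enough, it follows that

$$\frac{c_0v_j^2}{j\log v_j}\ge\frac{c_0\,\omega_j\rho_j^2}{3\log\rho_j}\ge\omega_{j+1}\rho_j^{7/4}.$$

So $g$ has at most $2j+1$ zeros in $(0,\omega_{j+1}\rho_j^{7/4}]$. If $v_{j+1}<b$, Lemma 4 forces $\rho_{j+1}>\rho_j^{7/4}$, and $j+1$ is again a record.

Since $\sum1/\omega_j=\infty$ and $\sum1/v_j\le C$, there is a constant $J_0$ such that, if $K\ge J_0$, some $j\le J_0$ has $\rho_j\ge\rho_*$. The first such index is a record. Therefore every $j\ge J_0$ with $v_j<b$ is a record and satisfies $\log\rho_j\ge(7/4)^{j-J_0}$. Beyond a constant $J$, this gives $\rho_j\ge\omega_j^2$, and so $\omega_{j+1}\rho_j^{7/4}\ge v_j^{3/2}$. ■

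The next lemma controls the estimator across a gap. Put $Q_j(y)=\mathbb P(S\le v_j\mid Y=y)$. If $v_{j+1}\ge2v_j$, then differentiating in $t=y^2/2$ gives

$$\frac d{dt}\log\frac{Q_j}{1-Q_j}\le-\frac1{v_j}+\frac1{v_{j+1}}\le-\frac1{2v_j}. \tag{11}$$

**Lemma 6.** *Suppose that $0\le j<K$, $v_{j+1}\ge2v_j$, and $b\ge4B^2v_j^2$. Then $Q_j(y)\le\exp(-|y|)$ for $|y|\ge4Bv_j$, and every atom $v$ of $\pi$ satisfies*

$$\sqrt\lambda\le\frac{\sqrt v}{v_{j+1}}+C\Big(\frac{v_j^2}v\Big)^{1/4}. \tag{12}$$

*Without the last two hypotheses, we still have $v_{j+1}\le Cv_j^2$ for all $0\le j<K$.*

*Proof:* At $y_0=2Bv_j\le\sqrt b$, (9) gives $Q_j/v_j\le h\le1/(2v_j)$. So the odds in (11) are at most $1$ at $y_0$. For $y\ge2y_0$, integrating (11) gives

$$Q_j(y)\le\exp\big(-3y^2/(16v_j)\big)\le\exp(-y).$$

Since $h\le1/v_{j+1}+Q_j$, this bound and (9) imply

$$|e(y)|\le|y|/v_{j+1}+2B\,\mathbf 1_{\{|y|\le4Bv_j\}}+|y|\exp(-|y|).$$

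At an atom, $\lambda\le\int e^2\phi_v$. Minkowski's inequality and $\phi_v\le v^{-1/2}$ now give (12).

For the last claim, we may assume that $v_{j+1}\ge\max\{4B^2,4/\lambda_0\}\,v_j^2$. Then (12) applies with $v=v_{j+1}$ and yields $\sqrt\lambda/2\le C(v_j^2/v_{j+1})^{1/4}$. ■

Together with (10), this shows that $K\to\infty$ as $b\to\infty$.

### C. The squaring law

Let $\chi(z)=m(z)-z^3\phi_1(z)$. We have $\chi(0)=0$, $\chi(\infty)=1$, and $\chi'(z)=z^2(z^2-1)\phi_1(z)$. Thus $\chi$ has a unique positive zero $z_*$. This zero is simple, and $\chi$ is negative before it and positive after it. Set

$$m_*=m(z_*),\qquad\kappa=\bar\lambda/m_*,\qquad\xi_*=z_*\sqrt\kappa.$$

Numerically, $z_*\approx1.369$ and $m_*\approx0.401$.

**Lemma 7.** *Along any sequence of pairs $(b,j)$ with $j\to\infty$ and $v_{j+1}<b$, we have $v_{j+1}/v_j^2\to\kappa$. Moreover, for each $x>0$ with $x\ne\xi_*$,*

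$$Q_{j-1}(v_jx)\to0,\qquad Q_j(v_jx)\to\mathbf 1_{\{x<\xi_*\}},\qquad e(v_jx)\to x\,\mathbf 1_{\{x<\xi_*\}}. \tag{13}$$

*As $b\to\infty$ through finite values, the largest atom satisfies*

$$\bar\lambda-o(1)\le v_K/v_{K-1}^2\le\kappa+o(1). \tag{14}$$

*Proof:* Consider first any sequence with $j\to\infty$, $j<K$, and

$$v_{j+1}/v_{j-1}^2\to\infty. \tag{15}$$

By Lemmas 3–5, $v_j\to\infty$, $\lambda\to\bar\lambda$, and $v_j/v_{j-1}\to\infty$. Lemma 6 therefore applies to the index $j-1$, and (12) with $v=v_{j+1}$ gives $v_{j+1}/v_j^2\ge\bar\lambda-o(1)$. This ratio is also bounded above. Pass to a subsequence on which it converges to some $u_0\ge\bar\lambda$. In particular $b\ge cv_j^2$, so (9) gives $|e(v_jx)|\le C(1+|x|)$.

Fix $x>0$ and put $y=v_jx$. By Lemma 6, the components below $v_j$ contribute at most $yQ_{j-1}(y)\to0$ to $e(y)$. Those above $v_j$ contribute at most $y/v_{j+1}\to0$. Hence

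$$e(v_jx)=xQ_j(v_jx)+o(1).$$

By (11), the log odds of $Q_j(v_jx)$ fall by at least $v_j(x_2^2-x_1^2)/4\to\infty$ between any two points $0<x_1<x_2$. Helly's selection theorem thus gives a further subsequence and a $\xi\in[0,\infty]$ such that $Q_j(v_jx)\to\mathbf 1_{\{x<\xi\}}$ for $x\ne\xi$. By dominated convergence,

$$D(v_j^2u)=\int\Big(e(v_jx)^2-\frac{2x\,e(v_jx)}{v_ju}\Big)\phi_u(x)\,dx\;\longrightarrow\;\Gamma(u):=u\,m(\xi/\sqrt u).$$

The convergence is locally uniform in $u>0$, together with all derivatives. Note that $\Gamma'(u)=\chi(\xi/\sqrt u)$.

By (8), $D(v_{j+1})=\lambda$ and $D'(v_{j+1})\ge0$. So $\Gamma(u_0)=\bar\lambda$, which forces $\xi>0$, and $\Gamma'(u_0)\ge0$, which then forces $\xi/\sqrt{u_0}\ge z_*$. Consequently

$$\bar\lambda\le u_0=\frac{\bar\lambda}{m(\xi/\sqrt{u_0})}\le\kappa. \tag{16}$$

Now suppose that $v_{j+1}<b$ along the sequence. Lemma 5 gives $v_{j+1}>v_{j-1}^{9/4}$, so (15) holds. In addition $D'(v_{j+1})=0$, so $\xi/\sqrt{u_0}=z_*$. Hence $u_0=\kappa$ and $\xi=\xi_*$. These limits do not depend on the subsequence, which proves the first claim and (13).

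By (16), to prove (14) it suffices to verify (15) for $j=K-1$. Apply the case just proved with $j=K-2$. The resulting function $\Gamma$ attains its maximum $\bar\lambda$ only at $\kappa$, and $\Gamma''(\kappa)\ne0$. Suppose that $v_K/v_{K-2}^2$ had a finite subsequential limit $u_1$. Then $\Gamma(u_1)=\bar\lambda$, so $u_1=\kappa$. But $g$ has a multiple zero at $v_{K-1}$ and a zero at $v_K$, so $D''$ vanishes between them. In the limit this gives $\Gamma''(\kappa)=0$, a contradiction. ■

We can now describe the least favorable prior when the variance is unbounded.

**Theorem 8.** *Fix $p_a\in(0,1)$ and $\sigma_{\min}\ge0$, and let $\sigma_{\max}=\infty$. There is a constant $A>1$ such that, as $j\to\infty$,*

$$\bar v_j\sim\frac{m_*}{\bar\lambda}A^{2^j},\qquad\log\bar w_j\sim-\frac{z_*^2}2A^{2^{j-1}}.$$

*Proof:* We omit the bars. The first part is the standard argument for quadratic recursions (*cf.* [1]). By Lemma 7, $\ell_j=\log(\kappa v_j)$ satisfies $\ell_{j+1}=2\ell_j+\epsilon_j$ with $\epsilon_j\to0$. Thus $\log A:=\lim2^{-j}\ell_j$ exists, and

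$$2^j\log A-\ell_j=\sum_{i\ge j}2^{j-i-1}\epsilon_i\to0.$$

Since $\ell_j\to\infty$, we have $A>1$.

For the masses, fix $0<x<\xi_*$ and put $y=xv_j$. By (13), for large $j$,

$$w_{j+1}\phi_{v_{j+1}}(y)\le\sum_{i\le j}w_i\phi_{v_i}(y)\le\exp(-x^2v_j/2).$$

Here $\phi_{v_{j+1}}(y)\ge c/v_j$. Letting $x\uparrow\xi_*$, we obtain

$$\limsup_jv_j^{-1}\log w_{j+1}\le-\xi_*^2/2. \tag{17}$$

At the same point $y$, the posterior probability of $S=v_j$ tends to $1$. Also, $|e|\le B$ implies $f(y)\ge c\exp(-By)$. Hence $w_j\ge c\exp(-Bxv_j)$ for large $j$. As $x$ can be arbitrarily small, $\log w_j=o(v_j)$.

For $x>\xi_*$, (13) now gives, for large $j$,

$$\sum_{i>j}w_i\ge w_j\phi_{v_j}(xv_j)=\exp\big(-(x^2/2+o(1))v_j\big).$$

By (17), the terms with $i\ge j+2$ sum to $O(\exp(-cv_{j+1}))$, which is negligible. Letting $x\downarrow\xi_*$ shows that $\log w_{j+1}\sim-\xi_*^2v_j/2\sim-z_*^2A^{2^j}/2$. ■

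### D. The size of the support

One more step is needed to return to finite $b$: we must match the atoms of $\pi$ and $\bar\pi$ index by index.

**Lemma 9.** *As $b\to\infty$, $\ \max_{j:\,v_j<b}|v_j/\bar v_j-1|\to0$.*

*Proof:* First fix $j\ge J$, and let $V=\bar v_j^{3/2}$. By Lemma 5, $\bar g$ has at most $2j+1$ zeros in $[1,V]$. By Lemma 3 and Hurwitz's theorem, so does $g$ for large $b$. Lemma 4 then allows $\pi$ at most $j$ atoms in $[1,V]$. Weak convergence places an atom near each of $\bar v_1,\dots,\bar v_j$. Hence $v_i\to\bar v_i$ for every fixed $i$.

It is enough to prove the lemma for $j\le K-2$, because Lemma 7 extends it to the remaining one or two indices. Suppose that it fails along a sequence $b\to\infty$, for some tolerance $\epsilon\in(0,1/2)$. Let $j\le K-2$ be the first index with $|v_j/\bar v_j-1|>\epsilon$. Then $j\to\infty$, and Lemma 7 gives

$$v_j/\bar v_j=(1+o(1))\,(v_{j-1}/\bar v_{j-1})^2.$$

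So, along a subsequence, $v_j/\bar v_j\to s\in(0,\infty)\setminus\{1\}$.

Since $v_{j+1}<b$, (13) applies to both priors. Using also the monotonicity of $h$, we get $e(\bar v_jx)\to x/s$ and $\bar e(\bar v_jx)\to x$ for all small $x>0$. By Fatou's lemma, $\int_0^{\bar v_j}(e-\bar e)^2\,dy\to\infty$. Furthermore, $\bar f(y)\ge c\exp(-B|y|)$, and Lemma 7 gives $v_j\le v_{K-2}\le Cb^{1/4}$. Thus, eventually,

$$\int(e-\bar e)^2\bar f\ge\exp(-B\bar v_j)\ge\exp(-Cb^{1/4}). \tag{18}$$

On the other hand, $L(\bar e,\bar\pi)\ge L(e,\pi)$, since $\bar\pi$ is least favorable in a larger class. By (6), (8), and $D(v)\le v$,

$$\int(e-\bar e)^2\bar f\le L(e,\bar\pi)-L(e,\pi)=\sum_{i\ge1}\bar w_i\big(D(\bar v_i)-\lambda\big)\le\sum_{\bar v_i>b}\bar w_i\bar v_i.$$

Theorem 8 gives $\bar w_i\le\exp(-c\sqrt{\bar v_i})$ for large $i$. The last sum is therefore at most $C\exp(-c\sqrt b)$, which contradicts (18). ■

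The main theorem follows.

**Theorem 10.** *Fix $p_a\in(0,1)$ and $\sigma_{\min}\ge0$. There is a constant $C=C(p_a,\sigma_{\min})$ such that, for every finite $\sigma_{\max}\ge\sigma_{\min}$, the number $K$ of atoms of the least favorable prior satisfies*

$$\big|K-\log_2\log(3+\sigma_{\max})\big|\le C.$$

*As $\sigma_{\max}\to\infty$, formula (1) holds with $\bar\lambda$ from Lemma 3 and $A$ from Theorem 8. More precisely, let $\epsilon\in(0,1)$, let $k$ be sufficiently large, and write $b=1+\sigma_{\max}^2$.*

1) *If $(1+\epsilon)m_*\bar v_k\le b\le(1-\epsilon)m_*\bar v_{k+1}$, then $K=k$.*
2) *If $(1+\epsilon)m_*\bar v_k\le b\le(1-\epsilon)\bar v_k$, then the noise variance $\sigma_{\max}^2$ has positive prior mass.*
3) *Throughout the range $(1+\epsilon)\bar v_k\le b\le(1-\epsilon)m_*\bar v_{k+1}$, the least favorable prior and the minimax estimator do not depend on $b$, and $\sigma_{\max}^2$ has zero prior mass.*

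*Proof:* Let $b\to\infty$. Lemmas 7 and 9 give $\kappa v_{K-1}^2\sim\kappa\bar v_{K-1}^2\sim\bar v_K$. Since $\bar\lambda=m_*\kappa$, (14) becomes

$$(m_*-o(1))\,\bar v_K\le v_K\le(1+o(1))\,\bar v_K. \tag{19}$$

Combining this with $v_K\le b$ and (10), we obtain

$$(m_*-o(1))\,\bar v_K\le b\le(m_*+o(1))\,\bar v_{K+1}.$$

This proves 1). It also proves (1), because $m_*\bar v_k\sim m_*^2A^{2^k}/\bar\lambda$ by Theorem 8. The first assertion follows from (1) for large $b$, and from Lemma 4 for bounded $b$.

In the range of 2), we have $K=k$. If $v_K<b$, Lemma 9 would give $v_K>(1-\epsilon)\bar v_k\ge b$ for large $k$, which is impossible. Hence $v_K=b$.

For 3), take the least favorable prior at the right endpoint of the range. By 1) and (19), its largest atom is less than $(1+\epsilon)\bar v_k$. This prior therefore satisfies (8) for every $b$ in the range. By Lemma 3, it is the least favorable prior for each of them. ■

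## IV. Consequences for the estimator

### A. The two-point estimator

The estimator $e_r$ proposed in [10] is Bayes for a prior on $\{\sigma_{\min}^2,\sigma_{\max}^2\}$, and it was found numerically to be close to optimal for the variance range $[5,50]$. The slow growth of $K$ is consistent with this finding. Exact optimality must nevertheless fail on wide ranges. A Bayes estimator determines its prior, and Theorem 10 gives $K\ge3$ for large $\sigma_{\max}$. Thus, for fixed $p_a\in(0,1)$ and $\sigma_{\min}$, the estimator $e_r$ is not minimax once $\sigma_{\max}$ is large enough.

### B. Shape of the minimax estimator

Against arbitrary contamination of a Gaussian density, the least informative density has Huber's clipped linear score [8]. Against Gaussian attacks of unbounded variance, the minimax estimator $\bar e$ is still bounded, by (9), but it is not monotone. By (13), it has infinitely many teeth. On the scale $\bar v_j$, it rises asymptotically linearly to the height $\xi_*\approx2.16\sqrt{\bar\lambda}$ and then drops to zero, as the posterior shifts to the larger attack variances.

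Our results concern scalar observations, and the estimates are not claimed to be uniform in $p_a$ or $\sigma_{\min}$. We do not have closed forms for $A$ and $\bar\lambda$.
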